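\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Closed-Loop Solvability of Monotone Forward-Backward Systems\\ and Feedback Strategies for Constrained Recursive Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

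\begin{abstract}
This paper studies feedback strategies for linear-quadratic (LQ) recursive mean field games in which the control enters the diffusion and lies in a closed convex set. More generally, we treat fully coupled forward-backward stochastic differential equations (FBSDEs) in any dimension whose diffusion coefficient depends on $Z$. The coefficients are deterministic and Lipschitz, they satisfy a monotonicity condition of the kind produced by a uniformly convex control cost, and the diffusion coefficient is $\frac12$-H\"older in time. No differentiability, ellipticity or gradient structure is assumed. We prove that the closed-loop equation has a pathwise unique solution from every initial point. The solution is Lipschitz stable under perturbations of the drift and H\"older stable under errors in the feedback. This holds although the feedback, which is locally H\"older of every order below $\frac12$ before the terminal time, need not be H\"older of any order above $\frac12$. Under the corresponding time regularity of the LQ data, we obtain an $O(N^{-1/2})$-Nash equilibrium in decentralized dynamic feedback strategies for every closed convex control set.
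\end{abstract}

\section{Introduction}

In a large population system, an agent feels the others only through their average. Mean field game theory \cite{HMC,LL} replaces this average by a limit that is computed off-line, in order to obtain decentralized strategies. The most useful strategies are feedbacks, with which an agent acts on the basis of its own state. In LQ models they are supplied by a Riccati equation. Portfolio problems add three features: the control enters the diffusion, it is constrained (for instance by a ban on short selling), and performance may be measured by a recursive utility \cite{DE}.

Convex control constraints were brought into LQ mean field games by Hu, Huang and Li \cite{HHL}; see also \cite{HHN}. Zhang and Li \cite{ZL} added a backward state, and so combined all three features. Their consistency condition is an FBSDE with a projection operator. They point out that the Riccati feedback is lost, and their strategies are open-loop. Two questions remain. Is the optimal control a continuous function of the forward variables? If this function is inserted into the state equation, does that equation determine the optimal trajectory? We call the second property \emph{closed-loop solvability}, as in the unconstrained theory \cite{SLY}. Without it, a feedback formula describes the optimal trajectory but may also generate others.

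Both answers are known in several situations. For a scalar homogeneous system with a cone constraint, Hu and Zhou \cite{HZ} found a piecewise linear feedback. If the diffusion is not controlled, the feedback is Lipschitz, even for nonsmooth convex costs \cite{GHZ}. Li and Yu \cite{LY} treat linear-convex problems through a classical solution of the Hamilton--Jacobi--Bellman equation, and prove that their closed-loop system is well posed. Under a constraint the value function need not be twice differentiable. The Evans--Krylov theorem \cite{Ev,Kr} does not apply either, since in the model of \cite{ZL} a scalar Brownian motion drives a state of arbitrary dimension. For forward-backward states, Huang proves well-posedness of mean field games with controlled diffusion \cite{Hu1}, and obtains classical solutions for mean field control when the diffusion is not controlled \cite{Hu2}.

For a general FBSDE, the same two questions arise in the four step scheme of Ma, Protter and Yong \cite{MPY}. There one writes $Y_t=\theta(t,X_t)$ and $Z_t=\zeta(t,X_t)$, and then solves a decoupled forward equation. That scheme uses smooth coefficients and nondegenerate noise. The monotonicity method \cite{HP,PW} needs neither, but it gives $Z$ only as a square integrable process. Regularity of $Z$ was studied in \cite{MZ,Zh} for decoupled systems, and in \cite{RSZ} for coupled systems in which $Z$ does not enter the diffusion pointwise.

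The main contribution of this paper is closed-loop solvability for monotone Lipschitz FBSDEs whose diffusion depends on $Z$ and is $\frac12$-H\"older in time, under the assumptions (H1)--(H3) below (Theorem \ref{th:closed}). The closed-loop equation is degenerate and multidimensional, and we only know its coefficients to be H\"older of order less than $\frac12$. This regularity alone does not give uniqueness. The threshold is $\frac12$ in dimension one, and in higher dimensions no exponent below $1$ suffices \cite{YW}. We therefore prove a uniqueness principle which combines H\"older continuity slightly below $\frac12$ with the existence of one mean-square Lipschitz flow. The argument consists of the following steps.

\textit{Step 1}: We show that $Z_t=\zeta(t,X_t)$, where $\zeta$ is continuous for $t<T$ and locally H\"older in $x$ of every order below $\frac12$ (Theorem \ref{th:reg}). An LQ example with nonnegative controls shows that $\frac12$ cannot be exceeded. Even with $C^\infty$ LQ data the feedback need not be Lipschitz (Proposition \ref{pr:ex}).

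\textit{Step 2}: Given any solution of the closed-loop equation, we restart the FBSDE from it on a grid of mesh $h$. A Hardy inequality shows that a nonzero total squared discrepancy cannot be smaller than a multiple of $h^{1-2\nu}$, for a fixed $\nu>0$. By Step 1 it is $O(h^{1-\nu})$, and so it vanishes.

\textit{Step 3}: The same argument gives Lipschitz stability under perturbations of the drift. This yields the $\epsilon$-Nash property of the feedback strategies in the game of \cite{ZL} (Theorem \ref{th:nash}).

Restarting a Lipschitz flow along an arbitrary solution is the idea of van Kampen's uniqueness theorem \cite[Chapter III]{Ha}, used for additive noise in \cite{Sh}. With multiplicative noise, adding up the local errors works only for exponents above $\frac12$. Lemma \ref{le:hardy} is what crosses this barrier. The iteration that follows it is Widman's hole filling \cite{Wi}.

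The time regularity is an addition to the assumptions of \cite{ZL}, where the coefficients are only bounded. We do not decide the endpoint exponent $\frac12$. We also do not prove uniqueness for the interacting $N$-agent closed-loop system; Theorem \ref{th:nash} holds for every solution of it.

The paper is organized as follows. Section \ref{s2} formulates the game and the general FBSDE and introduces the feedback. Section \ref{s3} proves closed-loop solvability and the $\epsilon$-Nash property. Appendix \ref{a1} contains the proof of the regularity theorem, and Appendix \ref{a2} the facts about projections that we need.

\section{Preliminaries}\label{s2}

We write $\la\cdot,\cdot\ra$ and $|\cdot|$ for the Euclidean product and norm of vectors and matrices, and $|v|_Q^2=\la Qv,v\ra$. A square matrix $P$ is \emph{monotone} if $\la Pv,v\ra\ge0$ for all $v$; it need not be symmetric. Filtrations satisfy the usual conditions. We put $\E_r=\E[\,\cdot\,|\mathcal F_r]$, $\|\xi\|=(\E|\xi|^2)^{1/2}$ and $\|\xi\|_r=(\E_r|\xi|^2)^{1/2}$. The prefix $\delta$ denotes a difference. The constant $C$ depends only on the constants in the assumptions, the dimensions and $T$, unless stated otherwise.

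Let $W^1,\dots,W^N$ be the components of a Brownian motion for a filtration $\mathbb F$, and let $\Gamma\subset\R^m$ be nonempty, closed and convex. A control is \emph{admissible} if it is $\mathbb F$-progressive, square integrable and $\Gamma$-valued. The states $x^i,y^i\in\R^n$ of agent $i$ satisfy
\begin{equation}\label{game}
\left\{\begin{aligned}
\mathrm dx^i&=(Ax^i+Bu^i+Fx^{(N)}+b)\dd t+(Du^i+\sigma)\dd W^i,& x^i_0&=x_0,\\
\mathrm dy^i&=-(Mx^i+Uy^i+Hx^{(N)}+Vy^{(N)}+Ku^i+f)\dd t+\mathrm dm^i,& y^i_T&=\Phi x^i_T.
\end{aligned}\right.
\end{equation}
The superscript $(N)$ denotes the average over the agents, and $m^i$ is a square integrable $\mathbb F$-martingale. This term is written $z^i\dd W^i$ in \cite{ZL}; we allow a general martingale because $x^{(N)}$ depends on all the noises. The cost is
\[
\mathcal J_i=\frac12\E\Big[\int_0^T\big(|x^i-x^{(N)}|_Q^2+|y^i-y^{(N)}|_L^2+|u^i|_R^2\big)\dd t+|x^i_T-x^{(N)}_T|_G^2\Big].
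\]
We make the following assumptions.
\begin{description}
\item[(A1)] $x_0,\Phi,G$ are constant, and the other coefficients are bounded Borel functions of $t$.
\item[(A2)] $Q,L,G,R$ are symmetric, $Q,L,G\ge0$, and $R\ge cI$ for some $c>0$.
\item[(A3)] $B,D,K,R,\sigma$ are $\frac12$-H\"older continuous in $t$.
\end{description}

\textbf{Problem (LCC).} Replace $(x^{(N)},y^{(N)})$ in the dynamics and the cost of one agent by continuous deterministic functions $(\phi^1,\phi^2)$. Minimize the resulting cost $J(u)$.

\medskip
Let $\mathbf P_\Gamma$ be the projection onto $\Gamma$ for the norm $|\cdot|_{R_t}$, and put
\[
\varphi(t,p,q,k)=\mathbf P_\Gamma\big[R_t^{-1}(B_t^\top q+K_t^\top p+D_t^\top k)\big].
\]
With $u=\varphi(t,p,q,k)$, the Hamiltonian system of Problem (LCC) is
\begin{equation}\label{ham}
\left\{\begin{aligned}
\mathrm dx&=(Ax+Bu+F\phi^1+b)\dd t+(Du+\sigma)\dd W,& x(0)&=x_0,\\
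\mathrm dp&=\big(U^\top p-L(y-\phi^2)\big)\dd t,& p(0)&=0,\\
\mathrm dq&=\big(-M^\top p-A^\top q+Q(x-\phi^1)\big)\dd t+k\dd W,& q_T&=\Phi^\top p_T-G(x_T-\phi^1_T),\\
\mathrm dy&=-(Mx+Uy+H\phi^1+V\phi^2+Ku+f)\dd t+z\dd W,& y_T&=\Phi x_T.
\end{aligned}\right.
\end{equation}

We study it within a larger class. Let $W$ be a $d$-dimensional Brownian motion. For $\Theta=(X,Y,Z)$ with values in $\R^l\times\R^l\times\R^{l\times d}$, consider, in the filtration of $W$,
\begin{equation}\label{fb}
\left\{\begin{aligned}
\mathrm dX_s&=\bb(s,\Theta_s)\dd s+\bs(s,\Theta_s)\dd W_s,& X_t&=x,\\
\mathrm dY_s&=-\ff(s,\Theta_s)\dd s+Z_s\dd W_s,& Y_T&=\bg(X_T).
\end{aligned}\right.
\end{equation}
The coefficients are deterministic Borel functions which satisfy, for some $c_0\ge1$:
\begin{description}
\item[(H1)] $\bb,\bs,\ff,\bg$ are $c_0$-Lipschitz in $w=(x,y,z)$ and are bounded by $c_0$ at $w=0$.
\item[(H2)] For every $s$ and any two arguments $w,w'$, we have $\la\delta\bg,\delta x\ra\ge0$ and
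\[
\mathcal D:=\la\delta\ff,\delta x\ra-\la\delta\bb,\delta y\ra-\la\delta\bs,\delta z\ra\ge0,\qquad
|\delta\bb|^2+|\delta\bs|^2\le c_0(\mathcal D+|\delta x|^2).
\]
\item[(H3)] $|\bs(s,w)-\bs(s',w)|\le c_0(1+|w|)|s-s'|^{1/2}$.
\end{description}
Condition (H2) is a version of the generalized monotonicity condition of \cite[Corollary 2.4]{RSZ}. The next lemma is the usual continuation argument \cite{HP,PW}.

\begin{lemma}\label{le:wp}
Let \emph{(H1)--(H2)} hold, possibly for progressively measurable random coefficients. Then \eqref{fb} has a unique square integrable solution for each initial value in $L^2(\mathcal F_t)$. Suppose that $\Theta'$ solves the system with square integrable terms $e^1$ added to $(\bb,\bs,\ff)$ and $e^2$ added to $\bg$. Then
\begin{equation}\label{stab}
\E_t\Big[\sup_{[t,T]}\big(|\delta X|^2+|\delta Y|^2\big)+\int_t^T|\delta Z|^2\dd s\Big]\le C|\delta X_t|^2+C\E_t\Big[\int_t^T|e^1|^2\dd s+|e^2|^2\Big].
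\end{equation}
\end{lemma}

\begin{proof}
Denote the two conditional expectations in \eqref{stab} by $\mathcal I^2$ and $\mathcal R^2$. It\^o's formula for $\la\delta X,\delta Y\ra$ gives $\E_t\int_t^T\mathcal D\dd s\le C\mathcal I(|\delta X_t|+\mathcal R)$. By (H2) and Gronwall's inequality,
\[
\E_t\sup|\delta X|^2\le C\Big(|\delta X_t|^2+\E_t\int_t^T\mathcal D\dd s+\mathcal R^2\Big).
\]
The standard BSDE estimate gives $\mathcal I^2\le C(\E_t\sup|\delta X|^2+\mathcal R^2)$, and \eqref{stab} follows. Multiplying all four coefficients by $a\in[0,1]$ preserves (H1)--(H2). For $a=0$ the system is solvable with arbitrary $e^1,e^2$. By \eqref{stab} and the contraction principle, this property passes from $a$ to $a+a'$ whenever $a'$ is below a fixed positive number. So it holds for $a=1$.
\end{proof}

Write $\Theta^{t,x}$ for the solution of \eqref{fb}. By uniqueness it is a measurable functional of $x$ and of the increments of $W$ after $t$. We may therefore substitute $\xi\in L^2(\mathcal F_t)$ for $x$, in any filtration for which $W$ is a Brownian motion. The function $\theta(t,x)=Y^{t,x}_t$ is deterministic, Lipschitz in $x$ and of linear growth. It\^o's formula and (H2) give $\la\delta\theta,\delta x\ra\ge0$. Uniqueness also gives
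\begin{equation}\label{flow}
X_s^{r,X_r^{t,\xi}}=X_s^{t,\xi},\qquad Y_s^{t,\xi}=\theta(s,X_s^{t,\xi}),\qquad t\le r\le s\le T.
\end{equation}

\begin{lemma}\label{le:lq}
Under \emph{(A1)--(A3)}, system \eqref{ham} satisfies \emph{(H1)--(H3)} with $X=(x,p)$, $Y=(-q,y)$ and $Z=(-k,z)$. Its control $\bar u$ is the unique minimizer of $J$, in any filtration for which $W$ is a Brownian motion. One can choose $(\phi^1,\phi^2)$ so that its solution satisfies $(\E x,\E y)=(\phi^1,\phi^2)$.
\end{lemma}

\begin{proof}
Put $v=B^\top q+K^\top p+D^\top k$. Conditions (H1) and (H3) follow from Proposition \ref{pr:proj}. A direct computation gives $\la\delta\bg,\delta X\ra=|\delta x|_G^2$ and
\[
\mathcal D=|\delta x|_Q^2+|\delta y|_L^2+\la\delta u,\delta v\ra\ge|\delta y|_L^2+|\delta u|_R^2 .
\]
Since $|\delta\bb|+|\delta\bs|\le C(|\delta X|+|\delta u|+|L\delta y|)$, (H2) holds. For another admissible control $u$, convexity and It\^o's formula for $\la q,\delta x\ra-\la p,\delta y\ra$ give
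\[
J(u)-J(\bar u)\ge\E\int_0^T\Big(\la R\bar u-v,u-\bar u\ra+\frac12|u-\bar u|_R^2\Big)\dd t .
\]
The first term is nonnegative by \eqref{vi}.

The last assertion is the consistency condition of \cite{ZL}; here is a short proof. For a given control, $x-\E x$ and $y-\E y$ do not depend on $\phi$. Let $\hat J$ be the cost with these processes in place of $x-\phi^1$ and $y-\phi^2$. It is continuous and uniformly convex, so it has a minimizer $\hat u$. The equations $\phi=(\E x,\E y)$ for the control $\hat u$ are a linear forward ODE and a linear backward ODE, solved in turn. For this $\phi$ we have $J\ge\hat J$ and $J(\hat u)=\hat J(\hat u)$. Hence $\hat u=\bar u$.
\end{proof}

In the game, $(\phi^1,\phi^2)$ is chosen in this way from now on, and $J^*=J(\bar u)$.

\begin{theorem}\label{th:reg}
Assume \emph{(H1)--(H3)}. There is a unique continuous function $\zeta$ on $[0,T)\times\R^l$ such that $Z_s^{t,x}=\zeta(s,X_s^{t,x})$ almost everywhere, for every $(t,x)$. It satisfies $|\zeta(t,x)|\le C(1+|x|)$ and, for each $\gamma\in(0,\frac12)$,
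\begin{equation}\label{hol}
|\zeta(t,x)-\zeta(t,x')|\le C_\gamma(T-t)^{-\gamma/2}(1+|x|+|x'|)^{1-\gamma}|x-x'|^\gamma .
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{a1}. With $\Lambda(t,x)=(x,\theta(t,x),\zeta(t,x))$, the process $X^{t,x}$ solves the \emph{closed-loop equation}
\begin{equation}\label{cl}
\mathrm dX_s=\bb\big(s,\Lambda(s,X_s)\big)\dd s+\bs\big(s,\Lambda(s,X_s)\big)\dd W_s,\qquad X_t=x .
\end{equation}
For system \eqref{ham}, write $\theta=(-\hat q,\hat y)$ and $\zeta=(-\hat k,\hat z)$. The optimal feedback is
\[
\psi(t,x,p)=\varphi\big(t,p,\hat q(t,x,p),\hat k(t,x,p)\big).
\]
It satisfies \eqref{hol} as a function of $(x,p)$, and not much more is true.

\begin{proposition}\label{pr:ex}
There are data satisfying \emph{(A1)--(A3)}, with $n=1$, $\Gamma=\R^2_+$ and $T=2$, such that for every $\gamma>\frac12$ the $\gamma$-H\"older seminorm of $\psi(t,\cdot,0)$ on a fixed bounded interval tends to infinity as $t\uparrow1$. There are also such data with $C^\infty$ coefficients for which the Lipschitz seminorm tends to infinity.
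\end{proposition}

\begin{proof}
Take $R=I$, $G=1$, $B_t=(a_t,0)$ and $D=(0,-1)$. Here $a\ge0$ is smooth, vanishes on $[0,1]$ and has $\int_1^2a^2=1$. Let $\sigma$ be nonincreasing, positive on $[0,1)$ and zero on $[1,2]$. The other coefficients vanish. For $\xi=x-\phi^1_T$, $Y=-q$ and $Z=-k$, the control is $u=(aY^-,Z^+)$ and
\[
\mathrm d\xi=a^2Y^-\dd t+(\sigma-Z^+)\dd W,\qquad \mathrm dY=Z\dd W,\qquad Y_2=\xi_2 .
\]
On $[1,2]$ the solution is $Z=0$, $Y=\xi_1^+-\frac12\xi_1^-$. In terms of Minty's variable $\mu=\xi+Y$, this reads $Y_1=\Upsilon(\mu_1)$ with $\Upsilon(\mu)=\frac13\mu+\frac16\mu^+$. For $t<1$ put $v_t=\int_t^1\sigma^2$ and $\Upsilon_t(\mu)=\E\Upsilon(\mu+\sqrt{v_t}\,W_1)$. Then the solution on $[0,1)$ is
\[
\mathrm d\mu=\sigma\dd W,\qquad Y_t=\Upsilon_t(\mu_t),\qquad \xi_t=\mu_t-Y_t,\qquad Z_t=\sigma_t\Big(\frac13+\frac16\mathsf N\big(\mu_t/\sqrt{v_t}\big)\Big)\ge0,
\]
where $\mathsf N$ is the standard normal distribution function. The states corresponding to $\mu_t=\pm\sqrt{v_t}$ are within $2\sqrt{v_t}\le2\sigma_t\sqrt{1-t}$ of each other, and they tend to $\phi^1_T$ as $t\uparrow1$. The second components of the controls there differ by $\frac16(\mathsf N(1)-\mathsf N(-1))\sigma_t$. The choice $\sigma_t=\sqrt{(1-t)^+}$ proves the first assertion, and any smooth choice proves the second.
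\end{proof}

\section{Main result}\label{s3}

We consider \eqref{cl} with a perturbation $e$ of the drift and an error $\eta$ in the feedback:
\begin{equation}\label{pcl}
\mathrm dX'_s=\big(\bb(s,\Lambda'_s)+e_s\big)\dd s+\bs(s,\Lambda'_s)\dd W_s,\qquad \Lambda'_s=\Lambda(s,X'_s)+\eta_s,\qquad X'_t=x .
\end{equation}
The equation is posed on an interval $[t,\tau]\subset[0,T]$, in any filtration for which $W$ is a Brownian motion. The processes $e,\eta$ are progressive and square integrable. We write $\|e\|,\|\eta\|$ for their norms in $L^2(\Omega\times[t,\tau])$, and put $\varrho=1+|x|+\|e\|+\|\eta\|$.

\begin{theorem}\label{th:closed}
Assume \emph{(H1)--(H3)}. There are $\nu>0$ and $C$, depending only on $c_0,l,d,T$, such that every continuous adapted solution of \eqref{pcl} satisfies
\begin{equation}\label{main}
\E\sup_{t\le s\le\tau}|X'_s-X_s^{t,x}|^2+\E\int_t^\tau|\Lambda'_s-\Theta_s^{t,x}|^2\dd s\le C\|e\|^2+C\varrho^{2-2\nu}\|\eta\|^{2\nu}.
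\end{equation}
In particular, for every $(t,x)$, the process $X^{t,x}$ is the only solution of the closed-loop equation \eqref{cl}. Thus strong existence, pathwise uniqueness and uniqueness in law hold.
\end{theorem}

In the game, we give agent $j$ the decentralized strategy
\begin{equation}\label{strat}
u^j_t=\psi(t,x^j_t,p^j_t),\qquad \mathrm dp^j_t=\big[U^\top p^j_t-L\big(\hat y(t,x^j_t,p^j_t)-\phi^2_t\big)\big]\dd t,\qquad p^j_0=0 .
\end{equation}
The agent observes only its own forward state $x^j$, and updates the internal variable $p^j$ by an ODE with Lipschitz right-hand side. If $L=0$, then $p^j=0$ and the strategy is Markovian in $x^j$.

\begin{definition}
An \emph{outcome with deviator $i$} is a filtered probability space with Brownian motions, admissible controls and a solution of \eqref{game}, such that \eqref{strat} holds for all $j\ne i$. It is \emph{regular} if \eqref{strat} also holds for $j=i$. The strategies \eqref{strat} form an \emph{$\epsilon$-Nash equilibrium} if a regular outcome exists and, for each $i$, the cost $\mathcal J_i$ in any regular outcome is at most $\epsilon$ plus the cost $\mathcal J_i$ in any outcome with deviator $i$.
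\end{definition}

The deviator may use the full information, and the other agents react to it through their feedbacks.

\begin{theorem}\label{th:nash}
Assume \emph{(A1)--(A3)}. For every nonempty closed convex $\Gamma$, the strategies \eqref{strat} form a $CN^{-1/2}$-Nash equilibrium, with $C$ independent of $N$. In every regular outcome, $|\mathcal J_i-J^*|\le CN^{-1/2}$.
\end{theorem}

We prepare the proof of Theorem \ref{th:closed} with three lemmas. Besides the flow property \eqref{flow}, they use the following consequences of Lemma \ref{le:wp} and Theorem \ref{th:reg}: the map $\Lambda$ has linear growth, it satisfies \eqref{hol}, and
\begin{equation}\label{energy}
\E\int_r^T\big|\Lambda(s,X_s^{r,\xi})-\Lambda(s,X_s^{r,\xi'})\big|^2\dd s\le C\,\E|\xi-\xi'|^2,\qquad \xi,\xi'\in L^2(\mathcal F_r).
\end{equation}
Shift time so that $t=0$, and fix a solution $X'$ of \eqref{pcl}. Let $X^{[r]}=X^{r,X'_r}$ be the solution of the FBSDE restarted from $X'$ at time $r$. For $j\ge0$ put $h_j=2^{-j}\tau$, let $[s]_j$ be the largest multiple of $h_j$ not exceeding $s$, and define
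\[
X^j_s=X^{[r]}_s\ \text{ with }r=[s]_j,\qquad I_j=\E\int_0^\tau|\Lambda'_s-\Lambda(s,X^j_s)|^2\dd s .
\]
Then $X^0=X^{0,x}$, and $I_0$ is the second term in \eqref{main}. Linear growth gives $\E|X'_s|^2+\E|X_s^j|^2\le C\varrho^2$, so each $I_j$ is finite.

\begin{lemma}\label{le:local}
With $t_k=kh_j$, we have
\[
\sum_{k=0}^{2^j-1}\E\sup_{t_k\le s\le t_{k+1}}\big|X'_s-X_s^{[t_k]}\big|^2\le C\big(I_j+h_j\|e\|^2\big).
\]
\end{lemma}

\begin{proof}
The two processes agree at $t_k$. On $[t_k,t_{k+1})$ their coefficients differ, apart from $e$, by at most $c_0|\Lambda'_s-\Lambda(s,X^j_s)|$. Apply Doob's inequality to the stochastic integral and the Cauchy--Schwarz inequality to the drift, and sum over $k$.
\end{proof}

The next lemma says that one scale controls the \emph{sum} over all coarser scales.

\begin{lemma}\label{le:hardy}
There is $C_1\ge2$, depending only on $c_0$, $T$ and the constant in \eqref{energy}, such that
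\[
\sum_{i=0}^j2^iI_i\le C_1\big(2^jI_j+\|e\|^2\big),\qquad j\ge0 .
\]
\end{lemma}

\begin{proof}
Fix $j$ and put $t_k=kh_j$. For $1\le k<2^j$ and $s\ge t_k$, let
\[
\Delta^k_s=\Lambda\big(s,X_s^{[t_k]}\big)-\Lambda\big(s,X_s^{[t_{k-1}]}\big),
\]
and put $\Delta^k_s=0$ in all other cases. By \eqref{flow}, both terms belong to solutions started at time $t_k$, from $X'_{t_k}$ and from $X_{t_k}^{[t_{k-1}]}$. Hence \eqref{energy} and Lemma \ref{le:local} give
\begin{equation}\label{incr}
\sum_k\E\int_0^\tau|\Delta^k_s|^2\dd s\le C\big(I_j+h_j\|e\|^2\big).
\end{equation}

Let $s\in[t_k,t_{k+1})$ and $i\le j$. By telescoping, $\Lambda(s,X^j_s)-\Lambda(s,X^i_s)$ is the sum of $\Delta_s^{k+1-m}$ over $1\le m\le([s]_j-[s]_i)/h_j$, and this upper limit is less than $2^{j-i}$. The Cauchy--Schwarz inequality with the weights $m^{\pm1/2}$ yields
\[
\big|\Lambda(s,X^j_s)-\Lambda(s,X^i_s)\big|^2\le2\cdot2^{(j-i)/2}\sum_{1\le m\le2^{j-i}}m^{1/2}|\Delta_s^{k+1-m}|^2 .
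\]
For fixed $m$, the sum of $2^{-(j-i)/2}$ over the $i$ with $2^{j-i}\ge m$ is at most $4m^{-1/2}$. We obtain the Hardy inequality
\[
\sum_{i=0}^j2^{i-j}\big|\Lambda(s,X^j_s)-\Lambda(s,X^i_s)\big|^2\le8\sum_{k'}|\Delta_s^{k'}|^2 .
\]
Integrate this and use \eqref{incr}. The result is
\[
\sum_{i=0}^j2^{i-j}I_i\le4I_j+16\sum_k\E\int_0^\tau|\Delta^k_s|^2\dd s\le C\big(I_j+h_j\|e\|^2\big).
\]
It remains to multiply by $2^j$ and to note that $2^jh_j\le T$.
\end{proof}

\begin{lemma}\label{le:apriori}
For every $\gamma\in(0,\frac12)$ and $j\ge0$, we have $I_j\le4\|\eta\|^2+C_\gamma\varrho^2\,2^{-j\gamma/(1-\gamma)}$.
\end{lemma}

\begin{proof}
The function $(T-s)^{-\gamma/(1-\gamma)}$ is integrable. So \eqref{hol}, H\"older's inequality and Lemma \ref{le:local} give
\begin{align*}
I_j&\le2\|\eta\|^2+C_\gamma\varrho^{2-2\gamma}\Big(\E\int_0^\tau|X'_s-X^j_s|^2\dd s\Big)^\gamma\\
&\le2\|\eta\|^2+C_\gamma\varrho^{2-2\gamma}h_j^\gamma\big(I_j+h_j\|e\|^2\big)^\gamma .
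\end{align*}
By Young's inequality, the last term is at most $\frac12(I_j+h_j\|e\|^2)+C_\gamma\varrho^2h_j^{\gamma/(1-\gamma)}$. Absorb $\frac12I_j$, and use $\|e\|\le\varrho$ and $\gamma/(1-\gamma)<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:closed}]
Define $\nu\in(0,\frac12]$ by $2^{-2\nu}=1-1/C_1$, and put
\[
S_j=\sum_{i=0}^j2^iI_i-C_1\|e\|^2 .
\]
Lemma \ref{le:hardy} says that $S_j\le C_12^jI_j$. For $j\ge1$ the right-hand side equals $C_1(S_j-S_{j-1})$, and so $S_{j-1}\le2^{-2\nu}S_j$. Iterating, we find
\[
I_0-C_1\|e\|^2=S_0\le2^{-2\nu j}S_j\le C_12^{(1-2\nu)j}I_j .
\]
The number $\nu$ does not depend on $\gamma$. We may therefore choose $\gamma<\frac12$ with $\gamma/(1-\gamma)=1-\nu$. Lemma \ref{le:apriori} then gives
\[
I_0\le C_1\|e\|^2+C\big(\varrho^2\,2^{-\nu j}+2^{(1-2\nu)j}\|\eta\|^2\big),\qquad j\ge0 .
\]
If $\eta=0$, let $j\to\infty$. Otherwise choose $j$ with $2^j\le\varrho^2/\|\eta\|^2<2^{j+1}$. In both cases $I_0$ is bounded by the right-hand side of \eqref{main}. Lemma \ref{le:local} with $j=0$ bounds the supremum.
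\end{proof}

\begin{remark}
The backward equation plays no part in this proof. Consider any SDE with Borel coefficients of linear growth, and take for $\Lambda$ the pair of its coefficients. Suppose that it has a measurable flow of strong solutions satisfying \eqref{energy}, and that $\Lambda$ satisfies \eqref{hol} for one $\gamma<\frac12$ close enough to $\frac12$, depending only on $T$ and the constant in \eqref{energy}. Then the SDE has no other solutions.
\end{remark}

\begin{remark}
Theorem \ref{th:closed} covers sampled implementations. Let $\pi(s)$ be the last point, not after $s$, of a grid of mesh $h$, and take $e=0$ and $\Lambda'_s=\Lambda(s,X'_{\pi(s)})$. As in Lemma \ref{le:apriori}, $\|\eta\|^2\le C_\gamma(1+|x|)^2h^\gamma$. The mean square error is therefore $O(h^{\gamma\nu})$ for every $\gamma<\frac12$.
\end{remark}

We return to the game. In the rest of this section, $C$ may depend on all the data, but not on $N$ or on the outcome.

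\begin{lemma}\label{le:game}
In an outcome with deviator $i$, put $\kappa=1+\E\int_0^T|u^i|^2\dd t$. Then $|\mathcal J_i-J(u^i)|\le C\kappa N^{-1/2}$. If the outcome is regular, then also $\E\int_0^T|u^i-\bar u^i|^2\dd t\le C/N$, where $\bar u^i$ is the control of \eqref{ham} driven by $W^i$.
\end{lemma}

\begin{proof}
Let $(\bar x^j,\bar u^j)$ come from \eqref{ham} driven by $W^j$. These pairs are independent and identically distributed, and $\E\bar x^j=\phi^1$. Put $\Delta(t)=\E\int_0^t|x^{(N)}-\phi^1|^2\dd s$, which is finite by linear growth. For $j\ne i$, the pair $(x^j,p^j)$ solves \eqref{pcl} with $e=(F(x^{(N)}-\phi^1),0)$ and $\eta=0$. Theorem \ref{th:closed} on $[0,t]$ gives
\begin{equation}\label{others}
\E|x^j_t-\bar x^j_t|^2+\E\int_0^t|u^j-\bar u^j|^2\dd s\le C\Delta(t).
\end{equation}
For $j=i$, the left-hand side is at most $C(\kappa+\Delta(t))$ by the linear state equation. Averaging over $j$, we get $\E|x^{(N)}_t-\phi^1_t|^2\le C\Delta(t)+C\kappa/N$. Gronwall's inequality and \eqref{others} yield
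\begin{equation}\label{aver}
\sup_t\E|x^{(N)}_t-\phi^1_t|^2+\E\int_0^T|u^{(N)}-\E\bar u^1|^2\dd t\le C\kappa/N .
\end{equation}

The process $y^{(N)}-\phi^2$ solves a linear BSDE whose terminal value and source are linear in the two differences in \eqref{aver}. Hence $\sup_t\E|y^{(N)}_t-\phi^2_t|^2\le C\kappa/N$. The same linear estimates show that $(x^i_t,y^i_t)$ is within $C\kappa/N$, in mean square, of the state of Problem (LCC) under $u^i$. Both states have second moments at most $C\kappa$. The first assertion now follows from the Cauchy--Schwarz inequality.

In a regular outcome \eqref{others} holds for all $j$. Then \eqref{aver} holds with $1$ in place of $\kappa$, and \eqref{others} gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nash}]
When all agents use \eqref{strat}, the system for $(x^j,p^j)_{j\le N}$ has Borel coefficients which are continuous in the state and of linear growth. Such an equation has a weak solution \cite{HS}. The linear backward equations are then solved by Picard iteration. So a regular outcome exists.

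In a regular outcome, Lemma \ref{le:game} gives $\kappa\le C$ and $|J(u^i)-J^*|\le CN^{-1/2}$, hence $|\mathcal J_i-J^*|\le CN^{-1/2}$. Now take any outcome with deviator $i$. Either $\mathcal J_i\ge J^*$, or $\kappa\le C$ by (A2). In the second case, Lemmas \ref{le:game} and \ref{le:lq} give
\[
\mathcal J_i\ge J(u^i)-CN^{-1/2}\ge J^*-CN^{-1/2}. \qedhere
\]
\end{proof}

\appendix

\section{Proof of Theorem \ref{th:reg}}\label{a1}

The matrix $D_x\theta(s,X_s)$ takes the place of the Riccati solution. We show that it is nearly constant on all but a bounded number of time scales, and that on each such scale the oscillation of $Z$ decays as it does for the heat equation.

\paragraph{Regularization.}
Mollification in $w$ preserves (H2), by Jensen's inequality. It preserves (H1) and (H3) up to a fixed multiple of $c_0$. Until the last paragraph of this appendix, we assume that the coefficients are $C^1$ in $w$. No constant will depend on the modulus of continuity of their derivatives.

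The system linearized along $\Theta^{t,x}$ satisfies (H1)--(H2). Let $\dot\Theta$ be its solution with $\dot X_t=a$. By dominated convergence, $\Theta^{t,x}+\varepsilon\dot\Theta$ solves \eqref{fb} from $x+\varepsilon a$, up to terms which are $o(\varepsilon)$ in $L^2$. By \eqref{stab}, $\dot\Theta$ is the derivative of $\Theta^{t,x}$ in the direction $a$. Extend both systems to $[0,T]$ by setting their coefficients to zero before $t$. Then \eqref{stab} and dominated convergence show that $\Theta^{t,x}$ and $\dot\Theta$ are continuous in $(t,x)$, in the norm of \eqref{stab}. Thus $\theta$ and $D_x\theta$ are continuous, the matrix $P_s=D_x\theta(s,X_s)$ is bounded and monotone, and $\dot Y_s=P_s\dot X_s$.

Put $\Sigma_s=\bs(s,\Theta_s)$. We shall use the following standard fact.
\begin{description}
\item[(I)] If $u$ and $D_xu$ are continuous and $u(s,X_s)$ is an It\^o process, then its diffusion coefficient is $D_xu(s,X_s)\Sigma_s$.
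\end{description}
To see this, compute the covariation with $W$ along partitions. The increments in space give the stated coefficient. The increments $u(s_{k+1},X_{s_k})-u(s_k,X_{s_k})$ are adapted and uniformly small, so their sum against $W_{s_{k+1}}-W_{s_k}$ tends to zero in probability. In particular, $Z_s=P_s\Sigma_s$.

Put $\lambda=1/c_0$. If only $z$ varies, (H2) gives
\begin{equation}\label{coco}
\la\delta\bs,\delta z\ra\le-\lambda|\delta\bs|^2 .
\end{equation}

\begin{lemma}\label{le:trans}
Let $P$ be monotone with $|P|\le C$, and let $S=\bs(t,x,y,PS)$. Then, for all $S',z'\in\R^{l\times d}$,
\[
|S-S'|+|PS-z'|\le C\big(|PS'-z'|+|\bs(t,x,y,z')-S'|\big).
\]
\end{lemma}

\begin{proof}
Let $S''=\bs(t,x,y,z')$. By \eqref{coco} and the monotonicity of $P$,
\[
\lambda|S-S''|^2\le-\la S-S'',PS-z'\ra\le-\la S-S'',PS''-z'\ra .
\]
So $\lambda|S-S''|\le|PS''-z'|$, and the triangle inequality finishes the proof.
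\end{proof}

Consider the equation $S=\bs(t,x,\theta(t,x),D_x\theta(t,x)S)$. By the lemma, it has at most one solution, and $|S|\le C(1+|x|)$. It is solved by $\Sigma_s$ at almost every point $(s,X_s^{t,x})$. Passing to limits, we see that it has a solution $S(t,x)$ at every point, and the lemma shows that $S$ is continuous. Put $\zeta=D_x\theta\,S$ and $\Xi=(S,\zeta)$. We use the continuous version $\Xi_s=(\Sigma_s,Z_s)=\Xi(s,X_s)$. Our aim is the estimate
\begin{equation}\label{time}
\|\Xi^{t,x}_{t+h}-\Xi(t,x)\|\le C_\vartheta(1+|x|)\Big(\frac h{T-t}\Big)^\vartheta,\qquad 0<h\le T-t,\quad 0<\vartheta<\frac12 .
\end{equation}

\paragraph{Estimates along one trajectory.}
Dividing $\Theta$ by $1+|x|$ preserves (H1)--(H3). After a shift of time we may thus assume that $t=0$ and $|x|\le1$. Then $T$ denotes the remaining horizon, and the constants depend on it only through an upper bound. Linear growth gives $\|\Theta_s\|+\|\Xi_s\|\le C$ and $\|X_s-X_0\|+\|Y_s-Y_0\|\le C\sqrt s$. Define
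\[
\rho_s=P_s\Sigma_0-Z_0,\qquad \cE(s)=\|\Xi_s-\Xi_0\|+\sqrt s .
\]
The identity $Z_s=P_s\Sigma_s$, Lemma \ref{le:trans} and (H3) give, for $r\le s$ and all $(a,z)$,
\begin{equation}\label{tr}
|P_sa-z|\le C|\Xi_s-(a,z)|,\qquad |\Xi_s-\Xi_r|\le C|P_s\Sigma_r-Z_r|+\varepsilon_{r,s},\qquad\|\varepsilon_{r,s}\|\le C\sqrt s .
\end{equation}

Let $r\le s$ and $a\in L^2(\mathcal F_r)$, and solve the linearized system from $\dot X_r=a$. Matrices $a$ are treated column by column. Let $\dot\Xi=(\dot\Sigma,\dot Z)$ be the pair of diffusion coefficients of $(\dot X,\dot Y)$, and put
\[
\alpha=\int_r^s\bs_z\dot Z\dd W,\qquad \beta=\int_r^s\dot Z\dd W .
\]
By \eqref{stab}, both $\|\dot X_s-a-\alpha\|_r$ and $\|\dot Y_s-P_ra-\beta\|_r$ are at most $C\sqrt{s-r}\,|a|$. Using $\dot Y_s=P_s\dot X_s$ and \eqref{coco}, we obtain
\begin{equation}\label{lin}
P_ra+\beta=P_s(a+\alpha)+\chi,\qquad\|\chi\|_r\le C\sqrt{s-r}\,|a|,\qquad\E_r\la\alpha,\beta\ra\le-\lambda\|\alpha\|_r^2 .
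\end{equation}

\begin{lemma}\label{le:basic}
For every $z\in L^2(\mathcal F_r)$,
\begin{gather}
|P_ra-z|^2+\E_r\int_r^s|\dot\Xi|^2\dd s'\le C\|P_sa-z\|_r^2+C(s-r)|a|^2,\label{b1}\\
|P_ra-\E_rP_sa|\le C\|P_s-P_r\|_r\,\|P_sa-z\|_r+C\sqrt{s-r}\,|a| .\label{b2}
\end{gather}
Moreover, $\cE(r)\le C\cE(s)$.
\end{lemma}

\begin{proof}
Subtract $z$ from both sides of the identity in \eqref{lin}, take the product with $\alpha$, and apply $\E_r$. Since $\E_r\alpha=0$ and $P_s$ is monotone, we get $\lambda\|\alpha\|_r\le\|P_sa-z+\chi\|_r$. Therefore
\[
|P_ra-z|^2+\|\beta\|_r^2=\|P_sa-z+\chi+P_s\alpha\|_r^2\le C\|P_sa-z+\chi\|_r^2 .
\]
As $|\dot\Xi|\le C(|\dot Z|+|\dot X|)$, this proves \eqref{b1}. Applying $\E_r$ to the identity gives $P_ra-\E_rP_sa=\E_r[(P_s-P_r)\alpha+\chi]$, and \eqref{b2} follows. The last assertion follows from \eqref{tr} and from \eqref{b1} with $(a,z)=\Xi_0$.
\end{proof}

The quadratic form in the next proof is a variant of Fitzpatrick's function of a monotone operator \cite{Fi}. It lets us dispense with the symmetry of $P$.

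\begin{lemma}\label{le:count}
There is a function $m:[0,T]\to[0,C]$ such that $\|P_s-P_r\|^2\le m(s)-m(r)+C\sqrt{s-r}$ for $r\le s$.
\end{lemma}

\begin{proof}
Let $\hat P_s=\lambda I+\frac12(P_s+P_s^\top)$. For vectors $v,v'$ of norm at most $1$, put
\[
\Pi_s=\max_{a\in\R^l}\big\{2\la v,a\ra+2\la v',P_sa\ra-\la a,P_sa\ra-\lambda|a|^2\big\}=\big\la\hat P_s^{-1}(v+P_s^\top v'),v+P_s^\top v'\big\ra\in[0,C].
\]
Let $a$ be the maximizer at time $r$, and test the maximum at time $s$ with $a+\alpha$. By \eqref{lin},
\[
\E_r\Pi_s\ge\Pi_r-\E_r\la\alpha,\beta\ra-\lambda\|\alpha\|_r^2+\E_r\la a+\alpha-2v',\chi\ra\ge\Pi_r-C\sqrt{s-r}.
\]
Hence $\E(\Pi_s-\Pi_r)^2\le\E\Pi_s^2-\E\Pi_r^2+C\sqrt{s-r}$. By polarization, the entries of $\hat P^{-1}$ and $\hat P^{-1}P^\top$ are linear combinations of finitely many processes $\Pi$. Since $\lambda I\le\hat P\le CI$, the matrix $P$ is a Lipschitz function of these entries. Take for $m(s)$ a multiple of the sum of the corresponding numbers $\E\Pi_s^2$.
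\end{proof}

For $0\le r\le h\le T/2$, consider the martingales
\[
\bar\Xi^h_r=\frac1h\E_r\int_h^{2h}\Xi_s\dd s,\qquad \cN^h_r=\frac1h\E_r\int_h^{2h}|\Xi_s-\Xi_0|^2\dd s .
\]

\begin{lemma}\label{le:forget}
We have $\|\bar\Xi^h_r-\bar\Xi^h_0\|\le C\sqrt{r/h}\,\cE(2h)$. If a random variable $\mu$ satisfies $0\le\mu\le C$ and $\E\mu\le\varepsilon\le\frac12$, then $\E[\mu\cN^h_r]\le C\cE(2h)^2/\log(1/\varepsilon)$.
\end{lemma}

\begin{proof}
Both martingales have the form $u(r,X_r)$ with $u(r,x)=\frac1h\E\int_h^{2h}\Psi(\Xi_s^{r,x})\dd s$, where $\Psi$ is linear or quadratic. The functions $u$ and $D_xu$ are continuous. By (I), the martingale integrand is $\frac1h\E_r\int_h^{2h}D\Psi(\Xi_s)\dot\Xi_s\dd s$, where the linearized system starts from $\dot X_r=\Sigma_r$.

Put $\omega_r=\frac1h\E_r\int_h^{2h}|\dot\Xi_s|^2\dd s$. The squares of the two integrands are at most $\omega_r$ and $4\cN^h_r\omega_r$. By \eqref{b1} with $(a,z)=\Xi_r$, and by \eqref{tr},
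\[
h\,\E\omega_r\le C\|\Xi_{2h}-\Xi_r\|^2+Ch\le C\cE(2h)^2 .
\]
This proves the first assertion.

For the second we follow the martingale proof of the logarithmic Sobolev inequality \cite{CHL}. Let $\tilde\cN_r=1+\cN^h_r/\cE(2h)^2$, so that $\tilde\cN_0\le C$. It\^o's formula, localization and Fatou's lemma give
\[
\E[\tilde\cN_r\log\tilde\cN_r]\le C+2\cE(2h)^{-2}\int_0^h\E\omega_{r'}\dd r'\le C .
\]
Splitting according to whether $\tilde\cN_r\le\varepsilon^{-1/2}$, we get $\E[\mu\tilde\cN_r]\le\sqrt\varepsilon+C/\log(1/\varepsilon)$.
\end{proof}

\begin{lemma}\label{le:decay}
Let $4h\le T$ and $\kappa,\varepsilon\in(0,\frac12]$. Suppose that $\|P_s-P_{s'}\|^2\le\varepsilon$ for all $s,s'\in[\kappa^2h,2h]$. Then, with $C$ independent of $\kappa$ and $\varepsilon$,
\begin{equation}\label{decay}
\cE(\kappa h)\le C\Big(\sqrt\kappa+\frac1{\sqrt{\log(1/\varepsilon)}}\Big)\cE(4h)+C\sqrt h .
\end{equation}
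\end{lemma}

\begin{proof}
Write $\xi\approx\xi'$ if $\|\xi-\xi'\|$ is bounded by an expression of the form of the right-hand side of \eqref{decay}. Put $r_0=\kappa^2h$ and $\cN=\cN^{2h}$. Averaging \eqref{b1}, with $(a,z)=\Xi_0$, over $s\in[2h,4h]$ gives $|\rho_r|^2\le C(\cN_r+h)$ for $r\le2h$. Hence, for $r\le s\le2h$,
\[
\|\rho_s\|_r^2\le C(\cN_r+h),\qquad|\Xi_r-\Xi_0|^2\le C(\cN_r+h+\varepsilon_{0,r}^2).
\]
By Lemma \ref{le:forget} and the hypothesis, for times in $[r_0,2h]$ we have
\begin{equation}\label{small}
|P_s-P_{s'}|\,|\Xi_r-\Xi_0|\approx0,\qquad\text{and}\qquad\|P_s-P_r\|_r\,\|\rho_s\|_r\approx0\quad\text{if }r\le s .
\end{equation}

We first show that $\rho$ is nearly constant on $[r_0,\kappa h]$. By \eqref{b2} and \eqref{small}, $\rho_r\approx\E_r\rho_s$ for $r_0\le r\le s\le2h$. Define the $\mathcal F_{r_0}$-measurable affine map $\mathcal L(S,z)=z-Z_0-P_{r_0}(S-\Sigma_0)$. Since $\rho_s=Z_s-Z_0-P_s(\Sigma_s-\Sigma_0)$, \eqref{small} gives $\rho_s\approx\mathcal L(\Xi_s)$. Average over $s\in[h,2h]$ and use Lemma \ref{le:forget}. For $r\in[r_0,\kappa h]$ we obtain
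\[
\rho_r\approx\mathcal L(\bar\Xi^h_r)\approx\mathcal L(\bar\Xi^h_0).
\]
The last expression does not depend on $r$, so $\rho_r\approx\rho_{r_0}$.

The same then holds for $\Xi$. Indeed,
\[
P_r\Sigma_{r_0}-Z_{r_0}=\rho_r-\rho_{r_0}+(P_r-P_{r_0})(\Sigma_{r_0}-\Sigma_0)\approx0,
\]
and \eqref{tr} gives $\Xi_r\approx\Xi_{r_0}$ for $r\in[r_0,\kappa h]$. Average this over $r\in[\kappa h/2,\kappa h]$, apply $\E_{r_0}$, and use Lemma \ref{le:forget} again. This yields
\[
\Xi_{\kappa h}\approx\Xi_{r_0}\approx\bar\Xi^{\kappa h/2}_{r_0}\approx\bar\Xi^{\kappa h/2}_0=:(S_*,z_*),
\]
where $(S_*,z_*)$ is deterministic and bounded by $C$.

It remains to identify this constant. By \eqref{tr}, $P_{\kappa h}S_*-z_*\approx0$. So $P_0S_*-z_*\approx0$, by \eqref{b1} with $r=0$. By (H1) and (H3), $\bs(0,X_0,Y_0,z_*)\approx\Sigma_{\kappa h}\approx S_*$. Lemma \ref{le:trans} now gives $\Xi_0\approx(S_*,z_*)\approx\Xi_{\kappa h}$, which proves \eqref{decay}.
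\end{proof}

\paragraph{Proof of \eqref{time}.}
Given $\vartheta<\frac12$, choose first $\kappa$ and then $\varepsilon$ so that the coefficient of $\cE(4h)$ in \eqref{decay} is at most $\frac12(\kappa/4)^\vartheta$. Let $s_j=T(\kappa/4)^j$ and $E_j=\cE(s_j)(T/s_j)^\vartheta$. For $s_{j+2}\le r\le s\le s_j$, add the inequalities of Lemma \ref{le:count} for the three intervals cut out by $r$ and $s$. This gives
\[
\|P_s-P_r\|^2\le\varepsilon_j:=m(s_j)-m(s_{j+2})+3C\sqrt{s_j}.
\]
The $\varepsilon_j$ are nonnegative and have sum at most $C$. So at most $C/\varepsilon$ of them exceed $\varepsilon$. If $\varepsilon_j\le\varepsilon$, Lemma \ref{le:decay} with $h=s_j/4$ gives $E_{j+1}\le\frac12E_j+C_\vartheta$. For the other indices, Lemma \ref{le:basic} gives $E_{j+1}\le C_\vartheta E_j$. Since $E_0\le C$, the sequence $(E_j)$ is bounded by a constant $C_\vartheta$. The inequality $\cE(r)\le C\cE(s)$ covers the intermediate times.

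\paragraph{Conclusion.}
Let $\varrho=1+|x|+|x'|$. Averaging over $[t,t+h]$ and using \eqref{stab} and \eqref{time}, we find
\[
|\Xi(t,x)-\Xi(t,x')|\le\frac{C|x-x'|}{\sqrt h}+C_\vartheta\varrho\Big(\frac h{T-t}\Big)^\vartheta .
\]
Put $r=|x-x'|/(\varrho\sqrt{T-t})$ and $\gamma=2\vartheta/(1+2\vartheta)$. If $0<r\le1$, the choice $h=(T-t)r^{2/(1+2\vartheta)}$ bounds the right-hand side by $C_\vartheta\varrho r^\gamma$. If $r>1$, the left-hand side has this bound by linear growth. This proves \eqref{hol} for every $\gamma<\frac12$. Since $\|X^{t,x}_{t+h}-x\|\le C(1+|x|)\sqrt h$, \eqref{hol} and \eqref{time} also give a modulus of continuity in time on compact subsets of $[0,T)\times\R^l$.

Finally we remove the mollification. By the Arzel\`a--Ascoli theorem, a subsequence of the functions $\zeta$ converges locally uniformly, and the limit satisfies the same bounds. The mollified coefficients converge uniformly, so by \eqref{stab} the solutions converge in $L^2$ for every $(t,x)$. The identity $Z^{t,x}_s=\zeta(s,X^{t,x}_s)$ therefore passes to the limit. Letting $s\downarrow t$ shows that it determines a continuous $\zeta$ uniquely. \hfill$\Box$

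\section{Properties of projection}\label{a2}

The point $\pi_t(v)=\mathbf P_\Gamma[R_t^{-1}v]$ minimizes $\frac12|u|^2_{R_t}-\la v,u\ra$ over $\Gamma$. It is characterized by
\begin{equation}\label{vi}
\la R_t\pi_t(v)-v,\,u-\pi_t(v)\ra\ge0,\qquad u\in\Gamma .
\end{equation}

\begin{proposition}\label{pr:proj}
Under \emph{(A1)--(A3)}, we have $|\pi_t(v)|\le C(1+|v|)$ and
\begin{gather*}
|\pi_t(v)-\pi_t(v')|_{R_t}^2\le\la\pi_t(v)-\pi_t(v'),v-v'\ra,\\
|\pi_t(v)-\pi_s(v')|\le C|v-v'|+C(1+|v'|)|t-s|^{1/2},
\end{gather*}
where $C$ also depends on the distance from $0$ to $\Gamma$.
\end{proposition}

\begin{proof}
For the growth bound, take for $u$ in \eqref{vi} the point of $\Gamma$ closest to $0$. Now let $u=\pi_t(v)$ and $u'=\pi_s(v')$. Adding the two inequalities \eqref{vi} gives
\[
|u-u'|_{R_t}^2\le\la v-v'-(R_t-R_s)u',\,u-u'\ra ,
\]
and both remaining assertions follow.
\end{proof}

\end{document}
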